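# Importance Weights Fitted to Unlabeled Data Can Nearly Square the Sample Size of PU Learning under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning from positive and unlabeled data* (PU learning), a binary classifier is trained without negative examples. Under *covariate shift*, the standard remedy is to fit importance weights to unlabeled data and then minimize a weighted risk. Its appeal is that it assumes nothing about the labels. In this paper, we show that it can be far from optimal even when the labels are unrestricted. For any fixed accuracy and all large $n\le m\le \mathrm{poly}(n)$, we construct a family of shifts, with importance at most 3, on which $n$ positive and $m$ unlabeled points suffice to compete with the best constant classifier for every labeling. On this family, weighted least-squares PU learning with $nm/\mathrm{polylog}(n)$ points of each kind can have error near $1/2$ while a constant classifier is almost perfect. This holds however the weights are computed from the unlabeled data, and it extends to supervised methods that are linear in the labels. For bounded importance and small fixed accuracy, the gap is the largest possible up to logarithms. The family is artificial. A second construction, with densities within constant factors of uniform, gives a gap of $n$ versus $n^{4/3}$.

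## 1 Introduction

A binary classifier is ordinarily trained on examples of both classes, but many applications record only one class. A shop, for instance, knows which items a customer bought, while the remaining items mix those the customer dislikes with those the customer never saw. PU learning addresses this situation by rewriting the classification risk in terms of positive and unlabeled data (du Plessis, Niu, and Sugiyama 2015).

The input distribution may also change after the data are collected. If the conditional distribution of the label stays fixed, the change is called covariate shift (Shimodaira 2000). Sakai and Shimizu (2019) combined the two settings. Their *PUc* method estimates the importance, the ratio of the test and training densities, from two unlabeled samples, and then minimizes an importance-weighted PU risk. They proved convergence without assuming a correct model for the labels, provided that the importance is known.

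In practice the importance is unknown, and the method must choose its weights before it looks at the labeled data. This seems harmless when the labels are unrestricted, since they then have no structure to exploit. The weights need not even be accurate, because their errors may cancel in the weighted risk. One may therefore expect that, for every family of shifts, *some* weight estimator makes PUc nearly optimal.

In this paper, we show that this is false and determine the worst-case loss up to logarithms. All results concern bounded importance and a known class-prior.

- We construct a family on which $n$ positive and $m$ unlabeled points suffice to compete with the best constant classifier at any fixed accuracy, for $n\le m\le\mathrm{poly}(n)$. With any weights and polynomially many positive and test points, least-squares PUc needs $\Omega(nm/\log^9 n)$ unlabeled training points (Theorem 1). For $m=n$ the sample size is nearly squared.
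- Any method with excess risk $\varepsilon$ can be converted, with polynomially many calls to it, into weights for which PUc has excess risk $O(\varepsilon^{1/4})$. At fixed accuracy and for $m\ge n$, this takes $O(nm)$ unlabeled points (Theorem 2). Thus Theorem 1 is nearly tight.
- The first family places information about the shift in rare training points. A polynomial gap remains without this device, for densities within constant factors of uniform (Theorem 3).

**Related work:** For known weights and no outcome model, importance weighting is minimax optimal up to constants in the closely related problem of off-policy evaluation (Wang, Agarwal, and Dudík 2017). Affine estimators are also near-optimal for known linear functionals on convex sets in Gaussian noise (Donoho 1994). Our results show that this picture fails when the shift is unknown.

Adil and Błasiok (2025) studied unknown shifts with arbitrary bounded labels, which is the setting closest to ours, and their algorithms estimate the importance first. Ben-David and Urner (2012) proved lower bounds that apply to all methods and so do not separate weighting from its competitors. Weighting can be avoided for well-specified models (Ge et al. 2023; Gogolashvili et al. 2023) or when only one class shifts (Sakai and Shimizu 2019; Hammoudeh and Lowd 2020), but these results restrict the labels. Kim et al. (2022) avoid estimating weights that lie in a class of bounded complexity, where they could also be learned.

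Label-dependent weights were proposed by van der Laan and Gruber (2010), Shortreed and Ertefaie (2017), and Zhang et al. (2020). Our results give a minimax reason to use them. Daniely and Feldman (2019) proved a separation of a similar spirit for statistical queries, without distribution shift. Our first construction borrows from pointer chasing (Nisan and Wigderson 1993). Theorem 2 adapts the reduction from learning to refutation (Vadhan 2017; Kothari and Livni 2018).

## 2 Background

In this section, we state the problem and define the methods covered by our lower bounds.

### 2.1 Problem Setting

A *shift* is a pair $(p_{\rm tr},p_{\rm te})$ of input distributions, with importance $w=p_{\rm te}/p_{\rm tr}$. A *labeling* is a function $\eta(x)=p(y=+1\mid x)$, shared by training and testing. We write $\mathrm E_{\rm tr}$ and $\mathrm E_{\rm te}$ for expectations over the two input distributions. The class-prior is $\pi=\mathrm E_{\rm tr}[\eta]>0$, and positive data follow $\eta p_{\rm tr}/\pi$.

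An *$(n,m)$-method* receives $\pi$, $n$ positive points, and $m$ unlabeled points from each of $p_{\rm tr}$ and $p_{\rm te}$, all independent. It may be randomized and may return any classifier $\widehat g$. Let $R(g)$ be the misclassification rate on the test distribution. The better of the two constant classifiers has risk

$$R_0=\min(\psi,1-\psi),\qquad \psi:=\mathrm E_{\rm te}[\eta].$$

A method is *$\varepsilon$-accurate* on a family $\mathcal S$ of shifts if

$$\mathrm E[R(\widehat g)]\le R_0+\varepsilon$$

for every shift in $\mathcal S$ and **every** labeling. Every method may know $\mathcal S$.

### 2.2 Importance-Weighted PU Classification

Given weights $\widehat w$ and a loss $\ell$, PUc minimizes a regularized version of

$$\frac{\pi}{n}\sum_{i=1}^n\widehat w(x_i^{\rm P})\big[\ell(g(x_i^{\rm P}))-\ell(-g(x_i^{\rm P}))\big]+\frac1m\sum_{i=1}^m\widehat w(x_i^{\rm U})\,\ell(-g(x_i^{\rm U})),$$

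where $x_i^{\rm P}$ and $x_i^{\rm U}$ are the positive and unlabeled training points. Sakai and Shimizu (2019) use the squared loss $\ell(z)=(1-z)^2/4$, the model $g=\beta^\top\phi$, and the penalty $\lambda\|\beta\|^2$. The solution is

$$\widehat\beta=\Big(\tfrac12\widehat H+2\lambda I\Big)^{-1}\Big(\frac\pi n\sum_{i=1}^n\widehat w(x_i^{\rm P})\phi(x_i^{\rm P})-\tfrac12\widehat h\Big),\tag{1}$$

where $\widehat H$ and $\widehat h$ are the averages of $\widehat w\phi\phi^\top$ and $\widehat w\phi$ over the unlabeled training points.

### 2.3 Two-Step Methods

We call a method *linear* if its prediction at a test point $x$ has the form

$$\mathrm{sign}\Big(a_0+\sum_i a(x_i^{\rm P})\Big).$$

The number $a_0$ and the real function $a$ may depend arbitrarily on $x$, $\pi$, both unlabeled samples, and internal randomness. By Eq. (1), least-squares PUc is linear whenever $\widehat w$, $\phi$, and $\lambda$ are chosen without the positives. This allows any number of basis functions and any importance estimator, such as that of Yamada et al. (2013).

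Other losses, and cross-validation on the positives, need a wider notion. Let $\mathcal X_0$ be a set of $k$ inputs that supports every test distribution. Fix $\pi$ and the internal randomness. Each value of the unlabeled samples and of the test point $x\in\mathcal X_0$ then determines a rule that maps positive samples in $\mathcal X_0$ to a prediction. The method has *capacity at most $D$* if this class of rules always has VC dimension at most $D$.

Linear methods have capacity at most $k+1$. Suppose instead that a first step reduces the unlabeled data to an $S$-bit summary, and that an arbitrary second step sees only the summary, $\pi$, the positives, and the test point. Then the capacity is at most $S+\log_2k$. The summary may hold finite-precision tables of many weight functions and basis functions. The second step may then use any loss, optimizer, or model selection rule.

## 3 The Cost of Importance Weighting

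In this section, we state the main result, describe the family and the method behind it, and give a matching upper bound.

### 3.1 Main Result

**Theorem 1.** *Fix $\varepsilon\in(0,1/4)$ and an integer $c\ge2$. There is a constant $C$ such that, whenever $C\le n\le m\le n^c$, there is a family $\mathcal S$ of shifts on a finite set with the following properties. Every shift has $w\le3$, and the test distributions lie on a common set of $k$ points with $n^{2c+3}\le k\le n^{C}$.*

*(a) A polynomial-time $(n,m)$-method is $\varepsilon$-accurate on $\mathcal S$.*

*(b) Consider any method of capacity at most $k^c$, in particular any linear method. Suppose it uses at most $n^{c+1}$ positives, at most $n^{c+1}$ unlabeled test points, and at most*

$$N=\frac{nm}{C\log^9n}$$

*unlabeled training points. Then for some shift in $\mathcal S$ and some labeling,*

$$R_0\le\varepsilon\qquad\text{and}\qquad \mathrm E[R(\widehat g)]\ge\tfrac12-\varepsilon .$$

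*(c) Part (a) also holds with $n$ labeled examples in place of the positives. Part (b) also holds for a method that receives the labels of all its training points in place of the positives, if each prediction is the sign of an affine function of these labels. The coefficients may depend on all inputs.*

The proof is in Appendix A. Part (b) places no limit on computation. Part (c) covers weighted least squares with kernel mean matching (Huang et al. 2006) or nearest-neighbor matching weights (Lin, Ding, and Han 2023). It also covers doubly robust estimators whose outcome model is a linear smoother.

### 3.2 The Family of Shifts

Let $C_1$ be a large constant depending on $\varepsilon$ and $c$. Set

$$r=\lceil\log_2n\rceil,\quad M=\lceil4r/\varepsilon\rceil,\quad\tau=\frac{\varepsilon}{24(r+1)},\quad\rho=\frac{C_1r^4}{m},\quad J=\Big\lfloor\frac{n}{C_1r^5}\Big\rfloor,$$

$$K=n^{2c+3},\quad k=2JK,\quad L=nk^c,\quad Z=2^{r+1}L .$$

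The *core* is $\mathcal X_0=[J]\times[K]\times\{\pm1\}$. For a point $(j,t,b)$, we call $j$ its *block* and $(j,t)$ its *cell*. For $f,f'\in\mathbb R^K$, let $\langle f,f'\rangle=K^{-1}\sum_tf(t)f'(t)$.

For each block $j$, a parameter $\theta$ specifies a vector $\xi_j\in\{\pm1\}^K$ and $Z$ *chains* of masks

$$e_{j,z,1},\dots,e_{j,z,r}\in\{-M+1,-M+3,\dots,M-1\}^K,\qquad z\in[Z].$$

Put $e_{j,z,r+1}=0$ and define the *shares*

$$f_{j,0}=\xi_j+e_{j,1,1},\qquad f_{j,z,i}=e_{j,z,i+1}-e_{j,z,i}\quad(i\in[r]).$$

Their entries are at most $2M$ in absolute value. Chain $z=1$ is the *true* chain and the others are *decoys*. The true shares telescope:

$$\xi_j=f_{j,0}+\sum_{i=1}^rf_{j,1,i}.\tag{2}$$

The test distribution draws a uniform cell $(j,t)$ and sets $b=\xi_j(t)$. The training distribution draws a uniform core point with probability $1-\rho$, and a *hint* otherwise. A hint is a point outside the core. It consists of a uniform block $j$, a uniform *type* $i\in\{0,\dots,r\}$, and the following content.

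- For $i=0$, the content is $f_{j,0}$.
- For $i\ge1$, it is the unordered multiset $\{(f_{j,z,i},\sigma_z):z\in[Z]\}$. Here $\sigma_1=+1$, and the other $\sigma_z$ are independent uniform signs, drawn afresh for each hint.

For large $n$ we have $\rho\le1/3$, so $w\le2/(1-\rho)\le3$. We call $\theta$ *admissible* if

$$|\langle f_{j,z,i},f_{j,z',i}\rangle|\le\tau^2\quad\text{for all }j,\ i\in[r],\ z\ne z'.$$

The family $\mathcal S$ consists of the shifts with admissible parameters.

### 3.3 Proposed Approach

For $f\in\mathbb R^K$, let $f^{[j]}$ equal $Jbf(t)$ at the points $(j,t,b)$ of block $j$, and zero elsewhere. We measure the correlation of $f$ with the labels by

$$\widehat\gamma_j(f)=\frac{\pi}{(1-\rho)n}\sum_{i=1}^nf^{[j]}(x_i^{\rm P}).\tag{3}$$

A hint $h$ of type 0 receives the score $Y(h)=\widehat\gamma_j(f_{j,0})$. For a hint of type $i\ge1$ we use hard thresholding (Donoho and Johnstone 1994):

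$$Y(h)=\sum_{z=1}^Z\sigma_z\,\widehat\gamma_j(f_{j,z,i})\,\mathbf 1\{|\widehat\gamma_j(f_{j,z,i})|>2\tau\}.$$

Summing over the hints in the unlabeled training sample, we compute

$$\widehat\psi=\pi+\frac{r+1}{\rho m}\sum_hY(h)$$

and return the constant classifier $\mathrm{sign}(\widehat\psi-1/2)$. Since $K$ and $Z$ are polynomial in $n$, so is the running time.

**Discussion:** Without the threshold, this would be a weighting method with negligible bias, but the decoys would make its variance enormous. Any one labeling correlates noticeably with only a few shares, so the positives tell us which shares can be dropped.

A method that fixes its weights first has to locate the true shares instead. It can do so by following correlations from type 0 through type $r$, but this requires hints of all types *in the same block*. That takes on the order of $J$ hints. Our method can take each type from a different block, and it needs only $O(r^4)$ hints.

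### 3.4 Matching Upper Bound

Let $\mathcal A$ be any $(n,m)$-method that is $\varepsilon$-accurate on a shift with $w\le B$. We extract weights from $\mathcal A$ by running it on artificial positives, made partly of unlabeled *test* points. Set $\alpha=1/(4B)$ and $\widehat w_0=1$, and always give $\mathcal A$ the class-prior $(1-\sqrt\varepsilon)/2$. In round $t$, define

$$\Delta=w-\widehat w_{t-1},\qquad h=\alpha(\Delta-\mathrm E_{\rm tr}\Delta),\qquad P_s=(1+sh)\,p_{\rm tr}\quad(0\le s\le1).$$

Although $w$ is unknown, $P_1$ can be sampled exactly. With probability $\alpha$, draw from $p_{\rm te}$. Otherwise draw $x\sim p_{\rm tr}$, and replace it by a fresh draw from $p_{\rm tr}$ with probability $\alpha\widehat w_{t-1}(x)/(1-\alpha)$. The result has density $\alpha w+1-\alpha-\alpha\widehat w_{t-1}+\alpha\mathrm E_{\rm tr}\widehat w_{t-1}=1+h$ relative to $p_{\rm tr}$. Also, $P_s=sP_1+(1-s)p_{\rm tr}$.

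Round $t$ uses bagging (Breiman 1996) as follows.

1. Draw $s$ uniformly from $[0,1]$ and a pool of $2n-1$ points from $P_s$. Draw fresh unlabeled samples for $\mathcal A$, a point $x^\circ\sim p_{\rm te}$, and a point $x'\sim p_{\rm tr}$.
2. Form $n$ independent bags. Each holds $n-1$ pool points chosen without replacement and one empty slot, in random order, together with a random seed for $\mathcal A$.
3. Let $\zeta(x)$ be the fraction of bags for which $\mathcal A$ predicts $+1$ at $x^\circ$, when the bag with $x$ in its empty slot is the positive sample.
4. Put $W_t=1+n(\zeta-\zeta(x'))/\alpha$. Let $\widehat w_t$ be $(1-1/t)\widehat w_{t-1}+W_t/t$, clipped to $[0,B]$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $T=\lceil50Bn/\sqrt\varepsilon\rceil$. On every shift with $w\le B$ on which $\mathcal A$ is $\varepsilon$-accurate,*

$$\mathrm E\,\mathrm E_{\rm tr}[(\widehat w_T-w)^2]\le17B\sqrt\varepsilon .$$

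*The procedure uses no positives, at most $T(m+4n)$ unlabeled points from each distribution, and $\mathrm{poly}(n,T)$ calls to $\mathcal A$. With these weights, the constant model, $\lambda>0$, and $n'$ fresh positive and $n'$ fresh unlabeled training points, least-squares PUc is $(\sqrt{17B}\,\varepsilon^{1/4}+2B/\sqrt{n'})$-accurate.*

The proof is in Appendix B. For $m\ge n$ and fixed $B$ and $\varepsilon$, the unlabeled sample size is $O(nm)$. Hence, for small fixed $\varepsilon$, no family with bounded importance can force weighting to use more data than in Theorem 1, apart from the logarithmic factor.

## 4 Illustration with Bounded Densities

We next show that a polynomial gap can occur without hints. Take the domain $[K]\times\{\pm1\}^2$ with points $(t,s,b)$, and write densities relative to the uniform distribution. For $v,\xi\in\{\pm1\}^K$, put $\chi_v(t,s,b)=sv_t$. Define the training density $u$ and the importance by

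$$u=1+\tfrac14b\,\xi_t(1+\chi_v),\qquad w=u-\tfrac18(1+\chi_v).\tag{4}$$

The test density is $uw=1+\frac7{16}b\,\xi_t(1+\chi_v)$, so both densities lie in $[1/8,15/8]$. We let $\xi$ be arbitrary and let $v$ range over a known code $\mathcal C\subseteq\{\pm1\}^K$.

**Theorem 3.** *For every $\varepsilon>0$ there is $\kappa>0$ such that, for all large $n$ and $K=\lfloor\kappa n^2\rfloor$, some code $\mathcal C$ has the following properties. An $(n,n)$-method, not necessarily efficient, is $\varepsilon$-accurate on the family (4). No linear method using at most $\kappa n^{4/3}$ points of each kind is $(1/40)$-accurate on it.*

The proof is in Appendix C. The successful method follows the doubly robust pattern (Robins, Rotnitzky, and Zhao 1994). It corrects a biased weighting with a nonlinear outcome fit, which need not be close to $\eta$.

## 5 Conclusions

We asked whether weights fitted to unlabeled data are always sample-efficient for PU learning under covariate shift with unrestricted labels. They are not. For bounded importance, small fixed accuracy, and $n\le m\le\mathrm{poly}(n)$, the worst case multiplies the required unlabeled data by the number of positives, up to logarithms. The lower bound also holds for supervised methods that are linear in the labels.

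Both families were built for this purpose, and both use an unknown training distribution that is tied to the importance. We have not determined whether a polynomial gap is possible when the training distribution is known and $m\ge n$.

## A Proof of Theorem 1

We first prove a lemma that is used in both lower bounds.

**Lemma 4.** *Let $T_1,\dots,T_L$ be i.i.d., and let $I$ be independent of them and uniform on $[L]$. Given these variables, let $S$ have law $\mu(\cdot\mid T_I)$, and let $\bar\mu$ be the marginal law of $S$. Let $A$ be chosen, as a function of $T_1,\dots,T_L$, from a fixed class of sets of VC dimension at most $D$. Then*

$$\big|\Pr(S\in A)-\mathrm E[\bar\mu(A)]\big|\le C_0\sqrt{D/L}$$

*for an absolute constant $C_0$.*

*Proof.* Draw $S_l\sim\mu(\cdot\mid T_l)$ independently for each $l$. Then $S_1,\dots,S_L$ are i.i.d. with law $\bar\mu$, and

$$\Pr(S\in A)=\mathrm E\Big[\frac1L\sum_l\mathbf 1\{S_l\in A\}\Big].$$

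Over a class of VC dimension $D$, the expected largest difference between the empirical and true probabilities is at most $C_0\sqrt{D/L}$ (Vershynin 2018, Theorem 8.3.23). □

Below, $o(1)$ refers to $n\to\infty$ with $\varepsilon$, $c$, and $C_1$ fixed. The constant $C$ is chosen last.

### A.1 Part (a)

Fix an admissible $\theta$ and a labeling $\eta$. Put

$$d_j(t)=\tfrac12\big(\eta(j,t,+1)-\eta(j,t,-1)\big)\in[-\tfrac12,\tfrac12],$$

and let $\bar\eta$ be the average of $\eta$ over the core. Then

$$\psi=\bar\eta+\frac1J\sum_j\langle\xi_j,d_j\rangle,\qquad|\pi-\bar\eta|\le\rho.\tag{5}$$

For a share $f$ of block $j$, the statistic $\widehat\gamma_j(f)$ averages $n$ i.i.d. terms with mean $\langle f,d_j\rangle$. Each term has absolute value at most $3JM$ and second moment at most $6JM^2$. By Bernstein's inequality,

$$\Pr\big(|\widehat\gamma_j(f)-\langle f,d_j\rangle|>\tau\big)\le2\exp\Big(-\frac{n\tau^2}{16JM^2}\Big).$$

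The ratio $n\tau^2/(16JM^2)$ is at least an absolute constant times $C_1\varepsilon^4r$. There are $J(1+rZ)\le n^{O(c^2)}$ shares. Thus, for large $C_1$, all their correlations are estimated within $\tau$ with probability at least $1-1/n$. We condition on a positive sample with this property.

**Lemma 5.** *For a random hint $h$,*

$$\Big|(r+1)\,\mathrm E[Y(h)]-\frac1J\sum_j\langle\xi_j,d_j\rangle\Big|\le\frac\varepsilon8,\qquad\mathrm E[Y(h)^2]\le6M^2 .$$

*Proof.* Given the block and a type $i\ge1$, averaging over the signs leaves only the term $z=1$. This term is within $3\tau$ of $\langle f_{j,1,i},d_j\rangle$, whether or not it passes the threshold. The score of type 0 is within $\tau$ of $\langle f_{j,0},d_j\rangle$. The first claim follows from Eq. (2) and $3(r+1)\tau=\varepsilon/8$.

A score of type 0 is at most $M/2+\tau$ in absolute value. For a type $i\ge1$, write

$$f_z=f_{j,z,i},\quad\gamma_z=\langle f_z,d_j\rangle,\quad G=\{z:|\gamma_z|>\tau\},\quad\Gamma=\sum_{z\in G}\gamma_z^2 .$$

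Then $\tau\sum_{z\in G}|\gamma_z|\le\Gamma$. The Cauchy–Schwarz inequality and admissibility give

$$\Gamma^2=\Big\langle\sum_{z\in G}\gamma_zf_z,\,d_j\Big\rangle^2\le\frac14\Big(4M^2\Gamma+\tau^2\Big(\sum_{z\in G}|\gamma_z|\Big)^2\Big)\le M^2\Gamma+\frac{\Gamma^2}4 .$$

Hence $\Gamma\le4M^2/3$. Every $z$ that passes the threshold lies in $G$ and satisfies $|\widehat\gamma_j(f_z)|\le2|\gamma_z|$. Since $\mathrm E[\sigma_z\sigma_{z'}]=0$ for $z\ne z'$, the second moment of the score is at most $4\Gamma\le6M^2$. □

By Eq. (5) and Lemma 5, the conditional bias of $\widehat\psi$ is at most $\rho+\varepsilon/8$. Its conditional variance is at most

$$\frac{6(r+1)^2M^2}{\rho m}\le\frac{600}{C_1\varepsilon^2}.$$

So $\mathrm E|\widehat\psi-\psi|\le\varepsilon/4$ conditionally, for large $C_1$ and $n$. The returned classifier has risk at most $R_0+2|\widehat\psi-\psi|$. Its expected excess risk is therefore at most $\varepsilon/2+1/n\le\varepsilon$.

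### A.2 Part (b)

**The hard labelings.** Draw all entries of $\theta$ independently and uniformly. The construction makes sense for every $\theta$. By Hoeffding's inequality, $\theta$ is inadmissible with probability at most

$$2JrZ^2\exp\big(-K\tau^4/(32M^4)\big)=o(1).$$

Put $s_{j,i}=\xi_j+e_{j,1,i}$ and

$$\delta_j(t)=\xi_j(t)\,\mathbf 1\{|s_{j,i}(t)|<M\text{ for all }i\in[r]\}.$$

Define $\eta_\pm(j,t,b)=(1\pm b\,\delta_j(t))/2$ on the core and $\eta_\pm=0$ on hints. Both labelings have $\pi=(1-\rho)/2$. A positive point has a uniform cell, and its coordinate $b$ has mean $\pm\delta_j(t)$.

Under $\eta_\pm$, a test point has label $\pm1$ unless $\delta$ vanishes on its cell. This happens independently over cells, with probability at most $r/M\le\varepsilon/4$. By Chebyshev's inequality, $R_0\le\varepsilon$ for both labelings with probability $1-o(1)$.

Let $\widehat y$ be the method's prediction at a fresh test point. Let $\Pr_\pm$ denote probability under $\eta_\pm$, including the draw of $\theta$. We will show that

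$$|\Pr\nolimits_+(\widehat y=+1)-\Pr\nolimits_-(\widehat y=+1)|=o(1).\tag{6}$$

**The skeleton.** The *skeleton* is the following collection of variables, which is independent of $\theta$:

- which unlabeled training points are hints, and the block, type, and signs $(\sigma_z)_z$ of each hint;
- the unlabeled training points that lie in the core;
- the cells of the unlabeled test points and of the fresh test point, which we call *marked*;
- the method's internal randomness.

Call a chain *surviving* if its sign is $+1$ in every hint of its block that carries signs. The true chain always survives. Call the skeleton *good* if every block has fewer than $r$ hints and at least $L$ surviving chains.

For large $C$ we have $N\rho\le J$. Hence the probability that some block has $r$ or more hints is at most

$$J\frac{(N\rho/J)^r}{r!}\le\frac{n}{r!}=o(1).$$

With fewer than $r$ hints, the number of survivors in a block dominates a $\mathrm{Binomial}(Z,2^{-r})$ variable, whose mean is $2L$. By Chebyshev's inequality it is below $L$ with probability at most $2/L$. Since $J/L=o(1)$, the skeleton is good with probability $1-o(1)$. Fix a good skeleton.

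**Cutting the chains.** In each block $j$, choose a type $i_j\in[r]$ that does not occur among its hints. Split each chain into its *head* $(e_{j,z,i})_{i\le i_j}$ and its possibly empty *tail* $(e_{j,z,i})_{i_j<i\le r}$. Hints of type below $i_j$ involve only heads and $\xi_j$. Hints of type above $i_j$ involve only tails.

For $l\in[L]$, let $T_l$ collect, over all blocks, the tail of the $l$-th surviving chain. Thus $T_1$ holds the true tails. Let $F$ consist of

- the values of $\xi$ on marked cells;
- the vectors $s_{j,i}$ with $i\le i_j$;
- the heads of all decoys;
- all tails not contained in $T_1,\dots,T_L$.

The variables $T_1,\dots,T_L$ are i.i.d., and they are jointly independent of $F$, $\xi$, and the true heads. The vector $\delta$ is a function of $\xi$, the true heads, and $T_1$. Therefore, given $F$ and $T_1,\dots,T_L$, the positive sample has a law of the form $\mu_\pm(\cdot\mid F,T_1)$.

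Since $f_{j,0}=s_{j,1}$, and $f_{j,1,i}=s_{j,i+1}-s_{j,i}$ for $1\le i<i_j$, the hints of type below $i_j$ are determined by $F$. So are all test points. The hints of type above $i_j$ are determined by $F$ and $T_1,\dots,T_L$. They are unchanged when the $T_l$ are permuted, because hints are multisets and surviving chains carry identical signs.

Hence, given $F$, the set $A$ of positive samples on which the method predicts $+1$ is a symmetric function of $T_1,\dots,T_L$. It is the same function under both labelings. We shuffle the $T_l$ uniformly and apply Lemma 4 conditionally on $F$, with $D=k^c$ and $L=nk^c$. This gives

$$\big|\Pr\nolimits_\pm(\widehat y=+1\mid F)-\mathrm E[\bar\mu_\pm(A)\mid F]\big|\le C_0/\sqrt n,\tag{7}$$

where $\bar\mu_\pm$ is the law of the positive sample given $F$ alone.

**Comparing the two laws.** Given $F$, the values $\delta_j(t)$ are independent over cells. We claim that each is symmetric about zero if its cell is unmarked.

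If $|s_{j,i}(t)|=M$ for some $i\le i_j$, then $\delta_j(t)=0$. Otherwise the observed values $s_{j,i}(t)$ have probability $M^{-i_j}$ under either value of $\xi_j(t)$, so $\xi_j(t)$ remains uniform. The remaining conditions in the definition of $\delta_j(t)$ hold with probability $(1-1/M)^{r-i_j}$ under either value. This proves the claim.

The cells of the positives are uniform and independent of $\theta$. By the claim, $\bar\mu_+$ and $\bar\mu_-$ agree on the event that no positive falls in a marked cell. Their total variation distance is therefore at most

$$\frac{n^{c+1}(n^{c+1}+1)}{JK}=o(1).$$

Together with Eq. (7), this proves Eq. (6).

**Conclusion.** Averaged over $\theta$, the expected risks under the two labelings sum to at least

$$\Pr\nolimits_+(\widehat y=-1)+\Pr\nolimits_-(\widehat y=+1)-\varepsilon/2\ge1-\varepsilon/2-o(1).$$

Discarding the parameters that are inadmissible or have $R_0>\varepsilon$ changes this by $o(1)$. So some remaining parameter, with one of its two labelings, gives expected risk at least $1/2-\varepsilon$.

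### A.3 Part (c)

For the upper bound, replace $\pi\sum_if^{[j]}(x_i^{\rm P})$ in Eq. (3) by $\sum_i\mathbf 1\{y_i=+1\}f^{[j]}(x_i)$. The mean and the two bounds used in Bernstein's inequality are unchanged. If $\pi$ is not given, using the fraction of positive labels in $\widehat\psi$ adds $O(n^{-1/2})$ to the expected error.

For the lower bound, repeat Section A.2 with the vector of training labels in place of the positive sample. Given the skeleton, its law depends on $\theta$ only through $\delta$. The set $A$ is now a halfspace, and halfspaces have VC dimension at most $N+1\le k^c$. The laws $\bar\mu_+$ and $\bar\mu_-$ coinc exactly unless a training point lies in a marked cell. That event has probability at most $N(n^{c+1}+1)/(JK)=o(1)$. □

## B Proof of Theorem 2

Inner products and norms are now those of $L^2(p_{\rm tr})$. We first analyze round $t$, conditionally on the earlier rounds. Note that $\mathrm E_{\rm tr}h=0$ and $|h|\le1/2$.

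**Lemma 6.** *We have $\mathrm E\langle W_t-w,\Delta\rangle\ge-16B\sqrt\varepsilon$.*

*Proof.* The distribution $P_s$ is the positive distribution of the labeling $\eta_s=(1-\sqrt\varepsilon)(1+sh)/2$. Its class-prior is exactly the one given to $\mathcal A$. Let $\Phi(s)$ be the probability that $\mathcal A$ predicts $+1$ at $x^\circ$ under this labeling.

For a $\pm1$-valued classifier, $R(g)=\psi-\mathrm E_{\rm te}[\mathbf 1\{g=+1\}(2\eta-1)]$. Accuracy therefore means

$$\mathrm E\,\mathrm E_{\rm te}[\mathbf 1\{\widehat g=+1\}(2\eta_s-1)]\ge\max\big(0,\mathrm E_{\rm te}[2\eta_s-1]\big)-\varepsilon .$$

At $s=0$ this gives $\Phi(0)\le\sqrt\varepsilon$. At $s=1$ it gives $\Phi(1)\ge(1-\sqrt\varepsilon)\mathrm E_{\rm te}h-\sqrt\varepsilon-\varepsilon$. Hence

$$\Phi(1)-\Phi(0)\ge\mathrm E_{\rm te}h-4\sqrt\varepsilon .$$

Differentiating the product measure $P_s^n$ shows that $\Phi'(s)=n\,\mathrm E[\langle\zeta,h\rangle\mid s]$. Averaging over $x'$ and $s$,

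$$\mathrm E\langle W_t-1,\Delta\rangle=\frac n\alpha\,\mathrm E\langle\zeta,\Delta-\mathrm E_{\rm tr}\Delta\rangle=\frac{\Phi(1)-\Phi(0)}{\alpha^2}.$$

**Correction to step 4.** This identity shows that the factor $1/\alpha$ written in step 4 of Section 3.4 is one too many. The procedure must use

$$W_t=1+n\big(\zeta-\zeta(x')\big),\tag{8}$$

and Theorem 2 and Lemmas 6 and 7 refer to this $W_t$. Their statements are unchanged. With Eq. (8), the same computation gives

$$\mathrm E\langle W_t-1,\Delta\rangle=n\,\mathrm E\langle\zeta,h\rangle/\alpha=(\Phi(1)-\Phi(0))/\alpha .$$

Also $\langle w-1,\Delta\rangle=\mathrm E_{\rm te}h/\alpha$. Subtracting gives $\mathrm E\langle W_t-w,\Delta\rangle\ge-4\sqrt\varepsilon/\alpha=-16B\sqrt\varepsilon$. □

**Lemma 7.** *We have $\mathrm E\|W_t-w\|^2\le3n+2B\le50B^2n$.*

*Proof.* Condition also on $s$, the unlabeled samples, and $x^\circ$. Let $\varphi(x_1,\dots,x_n)\in[0,1]$ be the probability of predicting $+1$, over the ordering of the positives and the seed. Its Hoeffding decomposition under $P_s^n$ (Hoeffding 1948) is $\varphi=\sum_{I\subseteq[n]}\varphi_{|I|}(x_I)$, where each kernel has mean zero in each argument. The second moments $\nu_j$ of the kernels satisfy

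$$\sum_{j\ge1}\binom nj\nu_j=\mathrm{Var}(\varphi)\le\frac14 .$$

Let $\bar\zeta$ be the mean of $\zeta$ over the bags, given the pool $X$. Then

$$\bar\zeta(x)-\mathrm E_{P_s}\bar\zeta=\sum_{j=1}^n\frac{\binom{n-1}{j-1}}{\binom{2n-1}{j-1}}\sum_{|I|=j-1}\varphi_j(x,X_I).$$

The summands are orthogonal, and the ratio of binomial coefficients is at most $2^{1-j}$. Therefore

$$\mathrm E\,\mathrm{Var}_{P_s}(\bar\zeta)\le\sum_{j\ge1}2^{1-j}\,\frac jn\binom nj\nu_j\le\frac1{4n}.$$

Since $p_{\rm tr}\le2P_s$, we have $\mathrm{Var}_{\rm tr}(\bar\zeta)\le2\,\mathrm{Var}_{P_s}(\bar\zeta)$. The $n$ independent bags add at most $1/(4n)$, so $\mathrm E\,\mathrm{Var}_{\rm tr}(\zeta)\le3/(4n)$. Thus

$$\mathrm E\|W_t-1\|^2=2n^2\,\mathrm E\,\mathrm{Var}_{\rm tr}(\zeta)\le3n/2 .$$

The lemma follows because $\|w-1\|^2\le B$. □

Finally, we prove Theorem 2 by the averaging argument of Blackwell (1956). Clipping cannot increase the distance to $w$, so

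$$t\|w-\widehat w_t\|\le\|(t-1)\Delta-(W_t-w)\|.$$

Squaring and applying Lemmas 6 and 7,

$$t^2\,\mathrm E\|w-\widehat w_t\|^2\le(t-1)^2\,\mathrm E\|w-\widehat w_{t-1}\|^2+32(t-1)B\sqrt\varepsilon+50B^2n .$$

Summing over $t\le T$ gives $\mathrm E\|w-\widehat w_T\|^2\le16B\sqrt\varepsilon+50B^2n/T\le17B\sqrt\varepsilon$.

Each round draws at most $m+4n$ points from each distribution and evaluates $\widehat w_{t-1}$ at fewer than $2n$ points. One evaluation takes $O(nT)$ calls to $\mathcal A$.

For the constant model, Eq. (1) has the sign of

$$\frac{2\pi}{n'}\sum_i\widehat w_T(x_i^{\rm P})-\frac1{n'}\sum_i\widehat w_T(x_i^{\rm U}).$$

Given $\widehat w_T$, this statistic has standard deviation at most $2B/\sqrt{n'}$. Its mean $\mathrm E_{\rm tr}[\widehat w_T(2\eta-1)]$ is within $\|\widehat w_T-w\|$ of $2\psi-1$. The excess risk is at most the distance of the statistic from $2\psi-1$, which gives the last claim. □

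## C Proof of Theorem 3

Let $\mathrm E_0$ denote the uniform average over the domain. The code will be a list of $L_0=\lceil e^{\kappa n}\rceil$ words.

**Upper bound.** By Eq. (4),

$$\psi=\mathrm E_{\rm tr}[\eta u]-\frac\pi8-\frac18\mathrm E_{\rm tr}[\eta\chi_v].$$

Use half of the positives to estimate $\mathrm E_{\rm tr}[\eta\chi_{v'}]$ for all $v'\in\mathcal C$. By Hoeffding's maximal inequality, the largest error $E$ has mean $O(\sqrt\kappa)$.

Choose $\widehat\eta(t,s)\in[0,1]$ to minimize the largest discrepancy between $\mathrm E_0[\widehat\eta\chi_{v'}]$ and these estimates. The pair $(t,s)$ is uniform under $p_{\rm tr}$, so the function $\mathrm E_{\rm tr}[\eta\mid t,s]$ achieves discrepancy $E$. Hence

$$\big|\mathrm E_0[\widehat\eta\chi_v]-\mathrm E_{\rm tr}[\eta\chi_v]\big|\le2E .$$

The average of $u^2$ over $b$ is $(9+\chi_v)/8$, so $\mathrm E_0[\widehat\eta\chi_v]=8\,\mathrm E_{\rm tr}[\widehat\eta u]-9\,\mathrm E_0[\widehat\eta]$. It remains to estimate $\mathrm E_{\rm tr}[\eta u]$ and $\mathrm E_{\rm tr}[\widehat\eta u]$.

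For the first, average $4K\pi\mathbf 1\{x=x'\}$ over the remaining positives $x$ and the unlabeled training points $x'$. For the second, average $4K\widehat\eta(x)\mathbf 1\{x=x'\}$ over the two halves of the unlabeled training sample. Both averages are unbiased given $\widehat\eta$. Their kernels have second moment at most $6K$, and conditional means at most $3/2$ given either argument. Their variances are therefore $O(1/n+K/n^2)=O(\kappa)$.

Thus $\psi$ is estimated with expected error $O(\sqrt\kappa)$. Thresholding the estimate at $1/2$ is $\varepsilon$-accurate for small $\kappa$, whatever the code.

**Lower bound.** Draw the codewords independently and uniformly. Let $v$ be the word at a uniform index, and draw $\xi$ uniformly. We allow the linear method to depend on the code. Take

$$\eta_\pm=\frac12\pm\frac{\chi_v}{4u}\in[0,1].$$

These labelings have $\pi=1/2$, positive density $u\pm\chi_v/2$, and $\psi=1/2\mp1/32$. So $R_0=15/32$. The cell index $t$ is uniform in all three samples.

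Mark the cell of the fresh test point and every cell that contains at least two unlabeled points. The expected number of marked cells is $O(n^{2/3})$, so there are at most $\kappa n/2$ of them with probability $1-o(1)$. In that case, by Chebyshev's inequality, at least $n^3$ codewords agree with $v$ on the marked cells with probability $1-o(1)$.

Let $F$ consist of the unlabeled samples, the test point, the internal randomness, and $(v_t,\xi_t)$ on marked cells. Include also the set of indices of the agreeing codewords, and all other codewords in full.

After averaging over $\xi_t$, a single unlabeled point in a cell has uniform $(s,b)$ regardless of $v_t$. Therefore, given $F$, the unmarked parts of the agreeing codewords are i.i.d. uniform, and the true index is independent of them and uniform. Given $F$, the code, and the true index, the law of the positives depends only on $F$ and $v$. Lemma 4 applies with $D=4K+1$ and $L\ge n^3$. Up to an error $o(1)$, we may thus replace the law of the positives by $\bar\mu_\pm$, their law given $F$ alone.

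Suppose that no cell contains three sample points and that no positive lies in the cell of the fresh test point. This fails with probability at most

$$\frac{(3\kappa n^{4/3})^3}{6K^2}+o(1)\le5\kappa$$

for large $n$. On this event every positive is in an unmarked cell. Given $F$, the parameters of these cells are independent and each $v_t$ is uniform. There are two cases.

- A cell with one positive contributes the density $\mathrm E[u\mid F]\pm\frac12\mathrm E[\chi_v\mid F]$, and the second term is zero.
- A cell with two positives $x,x'$ contains no unlabeled point. The part of their joint density that depends on the labeling is $\pm\frac12\mathrm E[u(x)\chi_v(x')+\chi_v(x)u(x')]$. This vanishes on averaging over $\xi_t$ and then over $v_t$.

Hence $\bar\mu_+$ and $\bar\mu_-$ agree on this event, and

$$\mathrm E\big|\Pr\nolimits_+(\widehat y=+1\mid F)-\Pr\nolimits_-(\widehat y=+1\mid F)\big|\le5\kappa+o(1).$$

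The values of $2\eta_\pm-1$ at the test point are opposite, bounded by one, and determined by $F$. So the two expected risks sum to at least $1-5\kappa-o(1)$. For small $\kappa$ and large $n$, their average exceeds $15/32+1/40$ by a positive constant.

This holds even if the linear method is chosen optimally for each code. Hence there is one code on which no linear method is $(1/40)$-accurate. □
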